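# Decoding Polynomial Codes When Every Worker May Make a Random Low-Rank Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative decoding of a Polynomial code corrects fewer than $N-K$ faulty workers. We ask what can be corrected when all $N$ workers may be faulty, and the $a\times b$ output of worker $i$ has an error of rank $\rho_i$ with independent Gaussian factors. For fixed $\varepsilon>0$ and sufficiently large $N$ and $a+b$, we give a decoder that uses polynomially many exact arithmetic operations and succeeds with probability 1 if $\sum_i\min\{1,\rho_i/a+\rho_i/b\}\le N-K-\varepsilon N$. When complexity is unrestricted, the ranks are known, and enough workers have intermediate rank, we show that the threshold is $\sum_i\rho_i(a+b-\rho_i)=ab(N-K)$. For square outputs, equal known ranks and $N-K\ge3$, the threshold for $\rho/a$ is $1-\sqrt{K/N}$, unless $N-K$ is odd and less than $2\sqrt N-1$. In that case it is strictly smaller, and we determine it.

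## I. Introduction and Main Results

In a Polynomial code [1], each of $N$ workers returns one evaluation of an $a\times b$ matrix polynomial of degree less than $K$. Subramaniam, Heidarzadeh and Narayanan [2] reshape each output into a vector of length $L=ab$ and obtain an interleaved Reed–Solomon (IRS) code. For $L\ge N-K-1$, collaborative decoding then corrects $N-K-1$ workers with Gaussian errors, with probability 1.

Reshaping discards the rank of the error, although faults in a matrix product often have low rank. For example, corrupting $\rho$ rows of one of a worker's inputs can change every entry of its output, but the change has rank at most $\rho$. We therefore ask: *for which rank profiles $\boldsymbol\rho=(\rho_1,\dots,\rho_N)$ does a Polynomial code correct random errors?* We take both factors of each error to be Gaussian. The answer involves the weights

$$
W(\boldsymbol\rho)\triangleq\sum_{i=1}^N\min\Big\{1,\frac{\rho_i}a+\frac{\rho_i}b\Big\},\qquad
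W^*(\boldsymbol\rho)\triangleq\sum_{i=1}^N\Big(\frac{\rho_i}a+\frac{\rho_i}b-\frac{\rho_i^2}{ab}\Big).
$$

They satisfy $W^*\le W\le\frac43W^*$. In the model of [2], both equal the number of faulty workers.

Existing results give only part of the answer. Hamming-metric decoders need at least $K$ correct symbols. This includes the IRS decoders of [3], [4] and the recent list decoders that reach capacity [5], [6]. The minimum distance of the code in the sum-rank metric is only $N-K+1$.

The closest method we know is partial realization from linear system theory [7], which also appears in tensor decomposition with a Vandermonde factor [8]. Applied to the syndromes, it corrects generic errors of total rank $\tau=\sum_i\rho_i$ when

$$\lceil\tau/a\rceil+\lceil\tau/b\rceil\le N-K.\tag{1}$$

For square outputs, (1) charges two units for each completely faulty worker, whereas [2] charges one. Trying all sets of workers to erase removes this loss, but takes time exponential in $N$.

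The syndromes also form a block term decomposition with one known factor. The generic uniqueness bounds tabulated in [9], where all factors are unknown, require at least as many syndromes as faulty workers, or a matrix dimension close to $\tau$.

We prove three results.

1. **Efficient decoding (Theorem 4).** Fix $\varepsilon>0$, and let $a+b\ge C/\varepsilon^2$ and $N\ge C/\varepsilon^3$ for an absolute constant $C$. Every profile with $W\le N-K-\varepsilon N$ is corrected with probability 1, using $N^{O(1)}(a+b)^{O(1/\varepsilon^2)}$ exact field operations. The decoder does not know the profile. Up to the slack $\varepsilon N$, each worker is thus charged the smaller of its costs in [2] and in (1).

2. **The threshold (Theorem 8).** For almost every message, decoding is impossible if $W^*>N-K$. If $W^*<N-K$, a decoder of unrestricted complexity that knows the profile succeeds, provided that
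$$\Omega(\boldsymbol\rho)\triangleq\frac1{ab}\sum_i\min\{\rho_i,a-\rho_i\}\min\{\rho_i,b-\rho_i\}\ge1 .$$
For square outputs, sixteen workers with $\rho_i/a\in[\frac14,\frac34]$ already ensure this. With a margin of $1/a+1/b$ in both conditions, the profile need not be known.

3. **A parity effect (Theorem 9).** For square outputs, equal known ranks and $N-K\ge3$, we determine the threshold with no condition on $\Omega$. It is given by $W^*=N-K$ unless $N-K$ is odd and less than $2\sqrt N-1$. In particular, the condition on $\Omega$ in the second result cannot simply be dropped.

Our decoder uses multivariate interpolation with multiplicities, following [10]–[12]. The multivariate decoders of [11], [12] and the related power decoder of [13] rely on an unproved step to extract the message. For our decoder we prove this step by differentiating with respect to the errors. Differentiation in a parameter direction, at the cost of one unit of multiplicity, is a device of Ein, Küchle and Lazarsfeld [14]. The threshold proofs count maps according to their images, as in Schofield [15] and Belkale [16]. The latter treats the underlying problem of generic linear conditions through recursive inequalities. Here we obtain closed-form conditions and global uniqueness.

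## II. Polynomial Codes with Low-Rank Errors

### A. Notation

We write $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. A property holds *generically* if it holds outside a proper algebraic subset. Such a property holds with probability 1 for real Gaussian parameters.

### B. Polynomial Codes

The inputs $\mathbf A\in\mathbb F^{s\times r}$ and $\mathbf B\in\mathbb F^{s\times r'}$ are split into $m$ and $n$ column blocks. Let $a=r/m$, $b=r'/n$ and $K=mn$. For distinct $x_1,\dots,x_N\in\mathbb F$, worker $i$ is asked to compute $\mathbf P(x_i)$, where

$$\mathbf P(x)=\sum_{j=0}^{m-1}\sum_{k=0}^{n-1}\mathbf A_j^{\mathsf T}\mathbf B_k\,x^{j+km}.$$

Transposing if necessary, we assume $a\le b$. Let $\mathcal C$ be the space of all $a\times b$ matrix polynomials of degree less than $K$, identified with their $N$-tuples of evaluations. If $s\ge\min\{r,r'\}$, every element of $\mathcal C$ arises from some input. Our impossibility statements concern this case.

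### C. Error Model and Error Events

**Definition 1.** In the *Gaussian Rank Error (GRkE) model* with profile $\boldsymbol\rho\in\{0,\dots,a\}^N$, we have $\mathbb F=\mathbb R$ and the master receives

$$\mathbf R_i=\mathbf P(x_i)+\mathbf E_i,\qquad \mathbf E_i=\mathbf X_i\mathbf Y_i ,$$

where all entries of $\mathbf X_i\in\mathbb R^{a\times\rho_i}$ and $\mathbf Y_i\in\mathbb R^{\rho_i\times b}$ are independent standard Gaussians.

If every $\rho_i$ is $0$ or $a$, this model has the same null sets as the Gaussian model of [2]. As in [2], the decoder sees only the $\mathbf R_i$.

A profile is *correctable* if some decoder, which may depend on the profile, recovers every $\mathbf P$ with probability 1. It is *uncorrectable* if every measurable decoder fails with probability 1 for almost every $\mathbf P\in\mathcal C$.

### D. Vector Error Locators

Let $G\subseteq[N]$. A *locator* for $G$ is a polynomial row vector $\boldsymbol\lambda(x)$ of length $a$ with $\boldsymbol\lambda(x_i)\mathbf X_i=0$ for all $i\in G$. The following standard fact holds over every field.

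**Lemma 2.** *Let $\tau=\sum_{i\in G}\rho_i$, let $\nu\geq0$ be an integer, and let the $\mathbf X_i$ be generic. The map $\boldsymbol\lambda\mapsto(\boldsymbol\lambda(x_i)\mathbf X_i)_{i\in G}$ on vectors of degree less than $\nu$ has rank $\min\{a\nu,\tau\}$. There are $\min\{a,(a(\nu+1)-\tau)_+\}$ locators of degree at most $\nu$ that are independent over the rational functions.*

*Proof.* One example suffices for the rank. Let the $\tau$ columns of the $\mathbf X_i$ run cyclically through the standard basis. Since $\rho_i\le a$, each coordinate of $\boldsymbol\lambda$ is evaluated at $\lfloor\tau/a\rfloor$ or $\lceil\tau/a\rceil$ distinct points. Scalar interpolation gives the stated rank.

Consequently, the coefficients of $x^\nu$ in the locators of degree at most $\nu$ span a space of dimension $(a(\nu+1)-\tau)_+-(a\nu-\tau)_+$. Vectors with independent leading coefficients are independent over the rational functions. ∎

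## III. Decoding Algorithm

Fix an integer $\ell$ with $4\le\ell\le a+b$, and set

$$p=\frac b{a+b}\ge\frac12,\qquad \mu=\lceil p\ell\rceil,\qquad D_0=\big\lfloor (K-1)p\ell+N\sqrt\ell\big\rfloor,\qquad D_1=D_0+\ell^2+2\ell .$$

Let $\mathbf u=(u_1,\dots,u_a)$ and $\mathbf y=(y_1,\dots,y_b)$ be row vectors of variables. Give $x$ weight 1, each $u_j$ weight 0, and each $y_j$ weight $K-1$. Let $\mathfrak a_i$ be the ideal generated by $x-x_i$ and the entries of $\mathbf y-\mathbf u\mathbf R_i$.

**Definition 3.** $\mathcal Q_D$ is the space of polynomials $Q(x,\mathbf u,\mathbf y)$ that are homogeneous of degree $\ell$ in $(\mathbf u,\mathbf y)$, have weighted degree at most $D$, and lie in $\mathfrak a_i^\mu$ for every $i$. Its span over $\mathbb F(x)$ is denoted by $\mathcal L_D$.

The condition $Q\in\mathfrak a_i^\mu$ is linear. It says that $Q(x_i+\xi,\mathbf u,\mathbf u\mathbf R_i+\mathbf z)$ has no monomial of degree less than $\mu$ in $(\xi,\mathbf z)$. Thus we interpolate through the graph of each received matrix.

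> **Algorithm 1: Interpolation through the graphs of the outputs**
>
> **Input:** $\mathbf R_1,\dots,\mathbf R_N$. **Output:** $\hat{\mathbf P}$, or failure if some step is impossible.
>
> 1. Find the least $D\le D_1$ with $0\ne\mathcal L_D=\mathcal L_{D+1}$.
> 2. Find the least degree $j_0$ in $\mathbf y$ of a non-zero element of $\mathcal L_D$, and check that $j_0\ge1$.
> 3. For each $j\in[b]$, find an element of $\mathcal L_D$ whose part of highest degree in $\mathbf y$ is $u_1^{\ell-j_0}y_j^{j_0}$.
> 4. Write its part of degree $j_0-1$ in $\mathbf y$ as $-j_0\,u_1^{\ell-j_0}y_j^{j_0-1}\,\mathbf u\hat{\mathbf p}_j(x)$. Take $\hat{\mathbf p}_j$ as column $j$ of $\hat{\mathbf P}$.

There are $M=\binom{a+b+\ell-1}{\ell}\le(a+b)^\ell$ monomials of degree $\ell$ in $(\mathbf u,\mathbf y)$. Every step is linear algebra over $\mathbb F$, or on polynomial matrices of degree at most $D_1+1$. The algorithm therefore uses $(NM)^{O(1)}$ field operations and zero tests.

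## IV. Analysis of the Probability of Error of the Algorithm

**Theorem 4.** *Let $4\le\ell\le a+b$, and suppose that*

$$W(\boldsymbol\rho)\le N-K-\frac{2N}{\sqrt\ell}-2\ell-6.\tag2$$

*Under the GRkE model, Algorithm 1 recovers every $\mathbf P$ with probability 1. Over a field $\mathbb F_q$ of characteristic greater than $\ell$, with independent uniform factors $\mathbf X_i,\mathbf Y_i$, it succeeds with probability at least $1-C'/q$, where $C'$ depends only on $N,a,b,\ell$.*

The first result of Section I follows by taking $\ell=\lceil16/\varepsilon^2\rceil$ and $N\ge(4\ell+12)/\varepsilon$.

*Proof.* In Steps 1–5 we treat the entries of all $\mathbf X_i,\mathbf Y_i$ as indeterminates, and run the algorithm over the field $\mathbb K$ that they generate over $\mathbb F$.

The substitution $\mathbf y\mapsto\mathbf y+\mathbf u\mathbf P(x)$ preserves homogeneity and the bound on the weighted degree. It replaces $\mathbf R_i$ by $\mathbf E_i$ in $\mathfrak a_i$. In Steps 1–4 we may therefore assume $\mathbf P=0$.

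*Step 1: $\mathcal Q_{D_0}\neq0$.* Let $Z$ be the degree in $\mathbf y$ of a uniformly chosen monomial of degree $\ell$ in $(\mathbf u,\mathbf y)$. Then $Z$ is beta-binomial with parameters $(\ell,b,a)$, so

$$\mathbb EZ=p\ell,\qquad \operatorname{Var}Z=\ell p(1-p)\frac{a+b+\ell}{a+b+1}\le\frac\ell2 .$$

Each worker imposes at most $M\,\mathbb E(\mu-Z)_+$ linear conditions, and

$$\mathbb E(\mu-Z)_+\le1+\tfrac12\mathbb E|Z-p\ell|\le1+\sqrt{\ell/8}\le\sqrt\ell .$$

The number of unknown coefficients is at least $M(D_0+1-(K-1)p\ell)>MN\sqrt\ell$. Hence a non-zero solution exists.

*Step 2: $Q(x,\mathbf u,0)=0$ for every $Q\in\mathcal Q_{D_1}$.* Let $G=\{i:\rho_i/a+\rho_i/b<1\}$, $\tau=\sum_{i\in G}\rho_i$ and $\nu=\lceil\tau/a\rceil$. Then $W=N-|G|+\tau/(ap)$, and (2) gives

$$\frac{D_1+\ell\nu}{p\ell}\le K-1+\frac{2N}{\sqrt\ell}+2(\ell+3)+\frac{\tau}{ap}<|G| .$$

By Lemma 2 there is a non-singular $a\times a$ matrix $\boldsymbol\Lambda(x)$ whose rows are locators for $G$ of degree at most $\nu$. Let $\mathbf w$ be a row vector of new variables. The polynomial $Q(x,\mathbf w\boldsymbol\Lambda(x),0)$ has degree at most $D_1+\ell\nu<\mu|G|$ in $x$.

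For $i\in G$, this substitution sends every generator of $\mathfrak a_i$ to a multiple of $x-x_i$. The polynomial is thus divisible by $\prod_{i\in G}(x-x_i)^\mu$, so it is zero. Since $\boldsymbol\Lambda$ is non-singular, $Q(x,\mathbf u,0)=0$.

*Step 3: The operators $u_j\,\partial/\partial u_{j'}$ and $y_j\,\partial/\partial y_{j'}$ map $\mathcal L_D$ into $\mathcal L_{D+1}$.* Fix $\boldsymbol\Gamma\in\mathbb F^{a\times a}$ and $\boldsymbol\Gamma'\in\mathbb F^{b\times b}$. Define $\mathbb F$-derivations $\delta,\partial_1,\dots,\partial_N$ of $\mathbb K[x,\mathbf u,\mathbf y]$ by

$$\delta\mathbf u=\mathbf u\boldsymbol\Gamma,\qquad \delta\mathbf y=\mathbf y\boldsymbol\Gamma',\qquad \partial_i\mathbf X_i=-\boldsymbol\Gamma\mathbf X_i,\qquad \partial_i\mathbf Y_i=\mathbf Y_i\boldsymbol\Gamma' .$$

Each derivation sends all other indeterminates to zero. None of them increases the weighted degree, and all preserve homogeneity in $(\mathbf u,\mathbf y)$.

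Let $Q\in\mathcal Q_D$. The derivation $\Delta=\delta+\sum_i\partial_i$ satisfies

$$\Delta(\mathbf y-\mathbf u\mathbf E_i)=(\mathbf y-\mathbf u\mathbf E_i)\boldsymbol\Gamma' .$$

It therefore preserves every $\mathfrak a_i^\mu$, so $\Delta Q\in\mathcal Q_D$. The derivation $\partial_i$ preserves $\mathfrak a_{i'}^\mu$ for $i'\ne i$, and maps $\mathfrak a_i^\mu$ into $\mathfrak a_i^{\mu-1}$. Thus $(x-x_i)\partial_iQ\in\mathcal Q_{D+1}$. It follows that

$$\delta Q=\Delta Q-\sum_i\frac{(x-x_i)\,\partial_iQ}{x-x_i}\in\mathcal L_{D+1}.$$

Since $\delta$ is $\mathbb K(x)$-linear, the claim follows by taking one of $\boldsymbol\Gamma,\boldsymbol\Gamma'$ to be a matrix unit and the other to be zero.

*Step 4: The spaces $\mathcal L_D$ stabilize.* Let $J_D\subseteq\{0,\dots,\ell\}$ be the set of $\mathbf y$-degrees of the monomials that occur in elements of $\mathcal L_D$. Let $\mathcal I(J)$ be the $\mathbb K(x)$-span of all monomials of degree $\ell$ in $(\mathbf u,\mathbf y)$ with $\mathbf y$-degree in $J$.

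Consider an operator

$$v_1'\cdots v_k'\,\frac{\partial^k}{\partial v_1\cdots\partial v_k},\tag3$$

where each pair $v_j,v_j'$ consists of two entries of $\mathbf u$ or two entries of $\mathbf y$. Composing $v_1'\,\partial/\partial v_1$ with the operator formed from the other $k-1$ pairs gives (3) plus operators of the same kind of order $k-1$. By induction, (3) is a linear combination of products of at most $k$ operators from Step 3.

For $k=\ell$, the operator (3) sends $Q$ to the monomial $v_1'\cdots v_\ell'$, multiplied by the coefficient of $v_1\cdots v_\ell$ in $Q$ and by a product of factorials. These factorials are non-zero in $\mathbb F$. We obtain

$$\mathcal L_D\subseteq\mathcal I(J_D)\subseteq\mathcal L_{D+\ell}.\tag4$$

Moreover, if $\mathcal L_D=\mathcal L_{D+1}$, then $\mathcal L_D$ is closed under all these operators, and so $\mathcal L_D=\mathcal I(J_D)$.

By Step 1, the $\ell+2$ nested sets $J_{D_0+j(\ell+1)}$, $0\le j\le\ell+1$, are non-empty. Two consecutive ones must coincide, say $J_{D'}=J_{D'+\ell+1}$ with $D'\le D_0+\ell(\ell+1)$. By (4), $\mathcal L_{D'+\ell}=\mathcal L_{D'+\ell+1}\neq0$, and $D'+\ell\le D_1$.

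Hence line 1 of the algorithm finds some $D$. For this $D$ we have $\mathcal L_D=\mathcal I(J_D)$, and $0\notin J_D$ by Step 2.

*Step 5: The output is $\mathbf P$.* Undo the initial substitution. Then $\mathcal L_D$ is spanned by all monomials of degree $\ell$ in $\mathbf u$ and $\mathbf y-\mathbf u\mathbf P$ whose degree in the latter belongs to $J_D$. Thus $j_0=\min J_D\ge1$. The element sought in line 3 exists and is unique, and it equals

$$u_1^{\ell-j_0}\big(y_j-(\mathbf u\mathbf P)_j\big)^{j_0}.$$

Line 4 therefore returns column $j$ of $\mathbf P$.

*Step 6: Random factors.* The run over $\mathbb K$ computes finitely many non-zero rational functions of the factors. If none of their numerators or denominators vanishes at the actual factors, the run over $\mathbb F$ takes the same branches and returns $\mathbf P$. Over $\mathbb R$ this has probability 1. The number and degrees of these functions are bounded in terms of the number of operations, so the Schwartz–Zippel lemma gives the claim over $\mathbb F_q$. ∎

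## V. Analysis of the Threshold

We work over $\mathbb C$ when counting dimensions. Let $\mathcal E_{\boldsymbol\rho}$ be the irreducible variety of tuples $\mathbf E$ with $\operatorname{rank}\mathbf E_i\le\rho_i$. Let $\mathcal G_a$ be the variety of tuples $U=(U_i)$ of $\rho_i$-dimensional subspaces of $\mathbb C^a$, and define $\mathcal G_b$ likewise. With $d_{\mathcal G}=\dim\mathcal G_a+\dim\mathcal G_b$, we have

$$\dim\mathcal E_{\boldsymbol\rho}=d_{\mathcal G}+\sum_i\rho_i^2=ab\,W^*(\boldsymbol\rho).$$

At a tuple with column spaces $U\in\mathcal G_a$ and row spaces $V\in\mathcal G_b$, the tangent space of $\mathcal E_{\boldsymbol\rho}$ is

$$T(U,V)=\prod_i\big(U_i\otimes\mathbb C^b+\mathbb C^a\otimes V_i\big).$$

Let $\pi$ be the syndrome map, that is, the quotient by $\mathcal C$. Let $\mathcal Z$ be the set of triples $(U,V,\mathbf P)$ with $0\ne\mathbf P\in\mathcal C\cap T(U,V)$.

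### A. Reduction to a Dimension Count

**Lemma 5.** *If $\mathcal C\cap T(U,V)\ne0$ for generic $(U,V)$, then $\boldsymbol\rho$ is uncorrectable.*

*Proof.* Consider the real polynomial maps that send $(\mathbf P,\mathbf X,\mathbf Y)$ to $\mathbf R$ and to $(\mathbf R,\mathbf P)$. On an open set of full measure they have constant ranks $\dim(\mathcal C+T)$ and $\dim\mathcal C+\dim T$, and the second is larger.

By the constant rank theorem, each point of this set has local coordinates $(\boldsymbol\xi,\boldsymbol\zeta)$ in which $\mathbf R$ depends only on $\boldsymbol\xi$, while $\zeta_1$ is a coefficient of $\mathbf P$. A decoder can be correct only where $\zeta_1$ equals a fixed measurable function of $\boldsymbol\xi$. This is a null set. A countable cover and Fubini's theorem complete the proof. ∎

**Lemma 6.** *Suppose that the part of $\mathcal Z$ over $\mathcal G_a'\times\mathcal G_b'$ has dimension less than $d_{\mathcal G}$, for some dense open sets $\mathcal G_a'\subseteq\mathcal G_a$ and $\mathcal G_b'\subseteq\mathcal G_b$. Then $\dim\pi(\mathcal E_{\boldsymbol\rho})=\dim\mathcal E_{\boldsymbol\rho}$, and a generic $\mathbf E\in\mathcal E_{\boldsymbol\rho}$ is the only element of $\mathcal E_{\boldsymbol\rho}$ with its syndrome. In particular, $\boldsymbol\rho$ is correctable.*

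*Proof.* The hypothesis implies $\mathcal C\cap T(U,V)=0$ for generic $(U,V)$. This gives the statement about dimensions.

Let $\mathcal E'\subseteq\mathcal E_{\boldsymbol\rho}$ consist of the tuples whose ranks are exactly $\rho_i$ and whose column and row spaces lie in $\mathcal G_a'$ and $\mathcal G_b'$. Its complement has smaller dimension. Hence a generic $\mathbf E$ does not share its syndrome with any element of the complement.

Now let $\mathbf E\ne\mathbf E'$ in $\mathcal E'$ have the same syndrome, and put $\mathbf P=\mathbf E-\mathbf E'$. Take the column spaces $U$ of $\mathbf E$ and the row spaces $V'$ of $\mathbf E'$. Then $(U,V',\mathbf P)\in\mathcal Z$. This triple determines each $\mathbf E_i$ up to an element of

$$(U_i\otimes\mathbb C^b)\cap(\mathbb C^a\otimes V_i')=U_i\otimes V_i' .$$

The set of such pairs $(\mathbf E,\mathbf E')$ therefore has dimension less than $d_{\mathcal G}+\sum_i\rho_i^2=\dim\mathcal E_{\boldsymbol\rho}$. A generic $\mathbf E$ belongs to no such pair. ∎

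### B. Counting Codewords by Rank

We use two standard facts about the projective line.

- **(F1)** The subbundles of rank $k$ and degree $-d$ of the trivial bundle of rank $a$ form a variety of dimension at most $ad+k(a-k)$ [17]. They correspond to the maps of degree $d$ into the Grassmannian.
- **(F2)** If the global sections of a vector bundle span its generic fibre, then their dimension is the degree plus the rank. Indeed, the bundle is a sum of line bundles [18], and the hypothesis makes all their degrees non-negative.

Put $\alpha_i=a-\rho_i$ and $\beta_i=b-\rho_i$. For $k\in[a]$, let $\mathcal Z_k$ be the part of $\mathcal Z$ where $\mathbf P$ has rank $k$ over $\mathbb C(x)$. Define

$$F_k\triangleq\frac bak(a-k)+bkK-\min\sum_i\Big(\frac bah_i(\alpha_i-g_i)+g_i\beta_i\Big),\tag5$$

where the minimum is over integers $0\le h_i\le\rho_i$ and $0\le g_i\le\alpha_i$ with $h_i+g_i=k$.

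**Lemma 7.** *There is a dense open set $\mathcal G_a'\subseteq\mathcal G_a$ such that, for every $k\in[a]$, the part of $\mathcal Z_k$ with $U\in\mathcal G_a'$ has dimension at most $d_{\mathcal G}+F_k$.*

*Proof.* The column space of $\mathbf P$ over $\mathbb C(x)$ defines a subbundle $\mathcal X$ of rank $k$ and degree $-d$, with fibres $\mathcal X_i\subseteq\mathbb C^a$ at the points $x_i$. The columns of $\mathbf P$ are sections of $\mathcal X\otimes\mathcal O(K-1)$ that span its generic fibre, so $0\le d\le k(K-1)$. Put $h_i=\dim(U_i\cap\mathcal X_i)$ and $g_i=k-h_i$. We fix these integers and count parameters in two stages.

*Choice of $(\mathcal X,U)$.* Given $\mathcal X$, the condition on $U_i$ is a Schubert condition of codimension $h_i(a-k-\rho_i+h_i)=h_i(\alpha_i-g_i)$. By (F1), the pairs $(\mathcal X,U)$ form a set of dimension at most $\dim\mathcal G_a+e$, where

$$e=ad+k(a-k)-\sum_ih_i(\alpha_i-g_i).$$

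If $e<0$, then $U$ lies in a proper closed subset of $\mathcal G_a$. There are finitely many choices of $(k,d,h_1,\dots,h_N)$, and we obtain $\mathcal G_a'$ by removing all these subsets. We may now assume $e\ge0$.

*Choice of $(\mathbf P,V)$.* Let $\bar{\mathbf P}_i$ be the map induced by $\mathbf P(x_i)$ from $\mathbb C^b$ to the $g_i$-dimensional space $\mathcal X_i/(U_i\cap\mathcal X_i)$. The condition $\mathbf P\in T(U,V)$ says that the row space of each $\bar{\mathbf P}_i$ lies in $V_i$. Fix $v_i=\operatorname{rank}\bar{\mathbf P}_i\le\min\{g_i,\rho_i\}$.

- The images of the $\bar{\mathbf P}_i$ depend on $\sum_iv_i(g_i-v_i)$ parameters.
- Requiring sections to take values in these images defines a locally free subsheaf of $\mathcal X\otimes\mathcal O(K-1)$ of rank $k$ and degree $k(K-1)-d-\sum_i(g_i-v_i)$. The $b$ columns of $\mathbf P$ are sections of it and span its generic fibre. By (F2), if such a $\mathbf P$ exists, it depends on at most $b\big(kK-d-\sum_i(g_i-v_i)\big)$ parameters.
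- Given $\mathbf P$, the space $V_i$ must contain a fixed space of dimension $v_i$. This condition has codimension $v_i\beta_i$.

Since

$$v_i(g_i-v_i)-b(g_i-v_i)-v_i\beta_i=-g_i\beta_i-(g_i-v_i)(\rho_i-v_i)\le-g_i\beta_i ,$$

the total dimension is at most $d_{\mathcal G}+e+b(kK-d)-\sum_ig_i\beta_i$. As $e\ge0$ and $b\ge a$, we may replace $e$ by $(b/a)e$. The terms in $d$ then cancel, and the bound is at most $d_{\mathcal G}+F_k$. ∎

### C. The Threshold

**Theorem 8.** *Under the GRkE model, the following hold.*

1. *If $W^*(\boldsymbol\rho)>N-K$, then $\boldsymbol\rho$ is uncorrectable.*
2. *If $W^*(\boldsymbol\rho)<N-K$ and $\Omega(\boldsymbol\rho)\ge1$, then $\boldsymbol\rho$ is correctable.*
3. *Let $\eta=1/a+1/b$, and suppose that $W^*(\boldsymbol\rho)\le N-K-\eta$ and $\Omega(\boldsymbol\rho)\ge1+\eta$. With probability 1, $\mathbf P$ is the unique $\hat{\mathbf P}\in\mathcal C$ that minimizes $W^*$ of the rank profile of $(\mathbf R_i-\hat{\mathbf P}(x_i))_i$.*

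*Proof.* *Part 1.* Here $\dim T+\dim\mathcal C=ab(W^*+K)>abN$, so Lemma 5 applies.

*Part 2.* By Lemmas 6 and 7, it suffices to show that $F_k<0$ for all $k\in[a]$. Consider one summand of (5) and omit the index $i$. Put $\bar h=\rho-h$, $\bar g=\alpha-g$ and $S=h\bar g+g\bar h$. Expanding gives

$$\frac bah\bar g+g\beta=\frac ka\alpha\beta+\frac{\rho\,h\bar g+\beta\,g\bar h}a\ \ge\ \frac ka\alpha\beta+\frac{\min\{\rho,\beta\}}a\,S.\tag6$$

We claim that $aS\ge\min\{\rho,\alpha\}\,k(a-k)$. This is trivial if $\rho\alpha=0$. Otherwise,

$$\frac S{\rho\alpha}-\frac{h\bar h}{\rho^2}-\frac{g\bar g}{\alpha^2}=\Big(\frac h\rho-\frac g\alpha\Big)^2\ge0,$$

and therefore

$$k(a-k)=S+h\bar h+g\bar g\le S\Big(1+\frac{\max\{\rho,\alpha\}}{\min\{\rho,\alpha\}}\Big)=\frac{aS}{\min\{\rho,\alpha\}} .$$

Insert the claim in (6), sum over $i$, and use $\sum_i\alpha_i\beta_i=ab(N-W^*)$. The result is

$$F_k\le bk\big(W^*-(N-K)\big)+\frac bak(a-k)(1-\Omega)<0 .$$

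*Part 3.* The proof of Part 2 excludes competing errors in $\mathcal E_{\boldsymbol\rho}$. It remains to consider the finitely many profiles $\boldsymbol\rho'$ with $W^*(\boldsymbol\rho')\le W^*(\boldsymbol\rho)$ and $\rho_i'>\rho_i$ for some $i$. For each, it suffices to show that $\pi(\mathcal E_{\boldsymbol\rho})$ is not contained in the Zariski closure of $\pi(\mathcal E_{\boldsymbol\rho'})$.

Suppose that it is, and let $\mathbf e_i$ be the $i$th unit vector. Adding an arbitrary matrix of rank at most one in position $i$ gives

$$\pi(\mathcal E_{\boldsymbol\rho+\mathbf e_i})\subseteq\overline{\pi(\mathcal E_{\boldsymbol\rho'+\mathbf e_i})},$$

where a rank bound of $a+1$ means no restriction. Raising $\rho_i$ by one increases $W^*$ by less than $\eta$ and decreases $\Omega$ by at most $\eta$. Thus Part 2 applies to $\boldsymbol\rho+\mathbf e_i$, and by Lemma 6 the left side has dimension

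$$abW^*(\boldsymbol\rho)+a+b-2\rho_i-1 .$$

The right side has dimension at most $abW^*(\boldsymbol\rho')+(a+b-2\rho_i'-1)_+$. This is smaller because $\rho_i<\rho_i'\le a$, a contradiction. ∎

## VI. Square Outputs with Equal Ranks

Let $a=b$, $\rho_i=\rho=\theta a$ for all $i$, and $c=N-K$. Define

$$\theta_0=1-\sqrt{\frac KN},\qquad \theta_1=\frac{c-1}{2(N-\sqrt N)},\qquad
\theta^*=\begin{cases}\theta_1&\text{if $c$ is odd and }c<2\sqrt N-1,\\ \theta_0&\text{otherwise.}\end{cases}$$

**Theorem 9.** *Let $c\ge3$. Under the GRkE model, this profile is correctable if $\theta<\theta^*$ and uncorrectable if $\theta>\theta^*$. If $c<2\sqrt N-1$, then $\theta_1<\theta_0$.*

*Proof.* We may assume $\rho\ge1$. Put $z=2N\rho-ac$. Direct calculation gives

$$\theta<\theta_0\iff az<N\rho^2\iff W^*<c,\qquad\quad \theta<\theta_1\iff a+z<2\sqrt N\rho ,$$

and the same equivalences hold with equalities. Each of $\theta_0$ and $\theta_1$ is less than $1/\sqrt N$ exactly when $c<2\sqrt N-1$. In that case $2N\theta_1-c=2\sqrt N\theta_1-1<N\theta_1^2$, so $\theta_1<\theta_0$.

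**Achievability.** Let $\theta<\theta^*$, so that $az<N\rho^2$. Formula (5) becomes

$$F_k=k(a+z-k-N\rho)+\max\sum_ih_ig_i .$$

We always have $h_ig_i\le k^2/4$, and $h_ig_i\le\rho(k-\rho)$ if $k\ge2\rho$. Hence

$$F_k\le\begin{cases}f(k)\triangleq k(a+z-k)-N\rho^2,&k\ge2\rho,\\[2pt] k\,\varphi(k),\quad \varphi(k)\triangleq a+z-N\rho+(N/4-1)k,&k\le2\rho.\end{cases}$$

Since $N\ge4$, the function $\varphi$ is non-decreasing. Also $2\rho\,\varphi(2\rho)=f(2\rho)$. Thus $f(2\rho)<0$ implies $F_k<0$ for all $k\le2\rho$. There are three cases.

*Case (i): $\theta<\theta_1$.* Then $f(k)<-(k-\sqrt N\rho)^2\le0$ for all $k>0$. All $F_k$ are negative, and Lemmas 6 and 7 apply.

*Case (ii): $\theta\ge1/\sqrt N$.* Since also $N(1-\theta)^2>K\ge1$, we have $\Omega\ge1$, and Theorem 8 applies.

*Case (iii): $\theta_1\le\theta<1/\sqrt N$.* Then $c<2\sqrt N-1$. Since $\theta<\theta^*$, $c$ is even, and so $c\ge4$. Moreover $z<N\rho^2/a<a$.

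Apply Lemma 2 with $G=[N]$ and $\nu=c/2$. For $U$ in a dense open set, there are $a-z_+/2$ independent locators $\boldsymbol\lambda$ of degree at most $c/2$. Likewise, for $V$ in a dense open set, there are as many independent column vectors $\boldsymbol\gamma$ of degree at most $c/2$ with $\boldsymbol\gamma(x_i)$ annihilating $V_i$.

If $\mathbf P\in\mathcal C\cap T(U,V)$, then $\boldsymbol\lambda\mathbf P\boldsymbol\gamma$ has degree less than $N$ and vanishes at every $x_i$, so it is zero. After a change of bases over $\mathbb C(x)$, the matrix $\mathbf P$ thus has a square zero block of size $a-z_+/2$. Its rank is at most $z_+$.

By Lemmas 6 and 7, we need $F_k<0$ only for $1\le k\le z$. In this range,

$$f(k)=az-N\rho^2-(a-k)(z-k)<0 .$$

This settles the case $z\ge2\rho$. If $0<z<2\rho$, then

$$\varphi(k)\le\varphi(z)=a-N\rho+\frac{Nz}4<a-\frac{N\rho}2=a-\frac{ac+z}4<0 .$$

**Converse.** Theorem 8 covers $\theta>\theta_0$. It remains to treat odd $c=2\nu+1$ with $\theta_1<\theta\le\theta_0<1/\sqrt N$. Put $w=N\rho-a\nu=(a+z)/2$. Since $\theta>\theta_1$ and $z\le N\rho^2/a<a$, we have $\sqrt N\rho<w<a$.

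Let $(U,V)$ be generic. By the transpose of Lemma 2, the tuples $(\boldsymbol\xi_i)\in\prod_iU_i$ with $\sum_ix_i^j\boldsymbol\xi_i=0$ for $0\le j<\nu$ form a space of dimension $w$. Since $N\rho<a(\nu+1)$, the map $(\boldsymbol\xi_i)\mapsto\sum_ix_i^\nu\boldsymbol\xi_i$ is injective on this space. A basis of the space gives an $a\times w$ matrix

$$\boldsymbol\Xi(x)=\sum_i\frac{\boldsymbol\Xi_i}{x-x_i},$$

where the columns of $\boldsymbol\Xi_i$ lie in $U_i$, and $x^{\nu+1}\boldsymbol\Xi(x)$ tends to a matrix of rank $w$ as $x\to\infty$. Construct a $w\times a$ matrix $\boldsymbol\Psi(x)=\sum_i\boldsymbol\Psi_i/(x-x_i)$ from $V$ in the same way.

For $\mathbf M\in\mathbb C^{w\times w}$, the product $\boldsymbol\Xi_i\mathbf M\boldsymbol\Psi_i$ lies in the $\rho^2$-dimensional space $U_i\otimes V_i$. As $w^2>N\rho^2$, some $\mathbf M\ne0$ makes all $N$ products vanish. Then $\boldsymbol\Xi\mathbf M\boldsymbol\Psi$ is non-zero and has only simple poles. Its residue at $x_i$ lies in $U_i\otimes\mathbb C^a+\mathbb C^a\otimes V_i$. Therefore

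$$\mathbf P(x)=\boldsymbol\Xi(x)\,\mathbf M\,\boldsymbol\Psi(x)\prod_i(x-x_i)$$

is a non-zero polynomial of degree at most $N-2\nu-2=K-1$ that lies in $T(U,V)$. Lemma 5 completes the proof. ∎

## VII. Numerical Examples

The values below are computed from the formulas above. Table I compares the relative rank $\rho/a$ that can be corrected at all workers simultaneously.

**Table I.** Square outputs with equal ranks.

| $N$ | $K$ | Bound (1) | Parameter count $\theta_0$ | Threshold $\theta^*$ |
|---|---|---|---|---|
| 8 | 2 | 0.375 | 0.500 | 0.500 |
| 20 | 12 | 0.200 | 0.225 | 0.225 |
| 25 | 21 | 0.080 | 0.083 | 0.083 |
| 25 | 22 | 0.040 | 0.062 | 0.050 |

For a mixed profile, let $a=b$. Suppose that 40% of the workers have errors of full rank and all the others have errors of rank $a/4$. Almost surely no received entry is correct, so Hamming-metric decoding does not apply. Condition (1) fails at every rate, even after the outputs are restricted to a common submatrix.

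For this profile, $W=0.7N$ and $W^*=0.6625N$. For large $N$ and $a$, Algorithm 1 decodes in polynomially many operations at every fixed rate $K/N<0.3$. Theorem 8 places the threshold at $K/N=0.3375$.

The gain of Algorithm 1 over (1) comes from the workers with $\rho_i/a+\rho_i/b>1$. We do not know whether the gap between $W$ and $W^*$ can be closed in polynomial time. We have also not treated profiles that lie exactly on the threshold, or the effect of round-off errors.
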